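# The limit of undermodelling detection in Sign-Perturbed-Sums identification of unstable linear systems

Claude

*Autonomous unpublished manuscript*

**Keywords:** System identification; Confidence regions; Distribution-free results; Undermodelling; Unstable systems; Denjoy–Carleman condition

**Abstract.** UD-SPS, a variant of Sign-Perturbed Sums (SPS), builds exact confidence regions for finite impulse response models under independent symmetric noise, and reports undermodelling by returning an empty region. Its detection guarantee requires a slowly growing output, and we show that it can miss an integrator. We then determine how much growth any method can tolerate. We consider scalar linear systems, initially at rest, with a bounded input chosen by the user and additive output noise of moderate growth. Among the impulse responses dominated by a nondecreasing sequence $w_k\ge1$, every undermodelled one can be detected with probability 1 if and only if $\sum_t\sup_{k\ge t}w_k^{-2/k}=\infty$. The critical growth is thus about $\sqrt{k!}$. Necessity holds even with randomization and feedback. Sufficiency is attained by a single algorithm with exact coverage, which uses an arbitrarily small random perturbation of the input. No deterministic open-loop input suffices, even for exponential growth.

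## 1. Introduction

A confidence region for the parameters of a model is useful only if the model class is adequate. Sign-Perturbed Sums (SPS), [2,3], gives regions with exact coverage for Finite Impulse Response (FIR) systems whenever the noise is independent and symmetric. It does not tell the user when the chosen order is too low.

Carè, Campi, Csáji and Weyer [1] addressed this with UD-SPS (SPS with Undermodelling Detection). Their region is exact when the model is correct, and eventually becomes empty under undermodelling, subject to two restrictions. First, the unmodelled dynamics must be correlated with a few extra regressors selected in advance. Second, input–output averages must converge and the output must satisfy

$$\sum_{t\ge1}\frac{\mathbb E[Y_t^2]^2}{t^2}<\infty. \tag{1}$$

Condition (1) allows amplitudes of order $t^\gamma$ only for $\gamma<1/4$. It excludes an integrator driven by a white input, although an FIR model is grossly wrong in that case. This paper asks which of these restrictions come from the algorithm and which come from the problem.

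### 1.1. Aim and structure of the paper

We consider linear systems at rest, with bounded input and additive output noise. The impulse response is arbitrary except for a nondecreasing bound $|g_k|\le w_k$, where $w_k\ge1$. The answer depends on the condition

$$\sum_{t\ge1}\ \sup_{k\ge t}\,w_k^{-2/k}=\infty. \tag{2}$$

This is the Denjoy–Carleman condition for the sequence $\{w_k^2\}$, familiar from the theory of quasi-analytic functions, [17, Theorem 1.3.8]. We prove the following.

- If (2) fails, every method with guaranteed coverage misses some undermodelled system in the class, whatever bounded input it applies (Theorem 1).
- If (2) holds and the noise satisfies a mild growth condition, a new algorithm, *Screened SPS*, detects every undermodelled system in the class with probability 1 (Theorem 3). It uses a randomized input, does not need to know $\{w_k\}$, and requires no detectability condition. Its coverage is exact for every sample size (Theorem 2).

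Section 2 gives the set-up and recalls UD-SPS. Section 3 contains the negative results. Screened SPS is defined and analysed in Section 4. Computational aspects and examples are in Sections 5 and 6, and Section 7 concludes.

### 1.2. Related literature

The closest result is Theorem 5 of [1]. The consistency and sample complexity analyses of SPS in [3,4] assume a correct model. Randomized inputs are used in [5,6] to obtain confidence regions in the presence of unmodelled dynamics or arbitrary disturbances, where the aim is to estimate selected coefficients. Order determination without stability is studied in [7] for finite-order autoregressions. Recent finite sample work treats unstable systems from closed-loop data [8] and misspecified finite model sets [9]. We know of no earlier necessary and sufficient growth condition for undermodelling detection.

Several of our tools are borrowed. Test martingales for symmetry built from odd functions appear in [10], and mixtures over dyadic stakes in [11]. Avoiding the overshoot of a test martingale is the subject of [12], and comparing it with a uniform random threshold is discussed in [13]. Our proof compares two experiments and shows that they cannot both pass their tests. This is inspired by Vovk's treatment of two competing forecasters [14], although here neither experiment specifies a predictive distribution. Its last step uses a recurrent inequality in the manner of Redheffer [15]. The lower bound uses a Hellinger argument for translated sequences of the kind given by Shepp [16].

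## 2. The UD-SPS algorithm

### 2.1. The set-up

The data generation mechanism is

$$Y_t=\sum_{k=1}^{t}g_kU_{t-k}+N_t,\qquad t\ge1, \tag{3}$$

with $U_t=0$ for $t<0$. The user postulates an FIR model of order $d\ge1$, with regressor $\varphi_t=[U_{t-1},\dots,U_{t-d}]^T$ and residuals $\varepsilon_t(\theta)=Y_t-\varphi_t^T\theta$.

The mechanism is *matching* if $g_k=0$ for $k>d$ and the $N_t$ are independent and symmetric about zero. In this case $\theta^*=[g_1,\dots,g_d]^T$. It is *undermodelled* if $g_k\ne0$ for some $k>d$. An *envelope* is a sequence $1\le w_1\le w_2\le\cdots$, and $\mathcal G(w)$ is the set of undermodelled impulse responses with $|g_k|\le w_k$ for all $k$.

A *scheme* consists of an input rule and regions $\widehat\Theta_n\subseteq\mathbb R^d$. Let $\omega$ collect the user's random choices, which are always independent of the noise. The input $U_t$ is a measurable function of $(\omega,Y_1,\dots,Y_t)$. It is bounded by a constant and, with probability 1, is not identically zero. The region $\widehat\Theta_n$ is determined measurably by $(\omega,Y_1,\dots,Y_n)$.

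A scheme has *confidence* $p\in(0,1)$ if $\Pr\{\theta^*\in\widehat\Theta_n\}\ge p$ for every $n$ and every matching mechanism. It *detects* a mechanism if

$$\Pr\Big[\bigcup_{\bar n\ge1}\bigcap_{n\ge\bar n}\{\widehat\Theta_n=\emptyset\}\Big]=1. \tag{4}$$

For detection, but not for coverage, we will assume that for some $\delta>0$

$$\sum_{t\le n}|N_t|=O(n^{3/2-\delta})\quad\text{w.p.1.} \tag{5}$$

This allows i.i.d. Cauchy noise. It also follows from the noise condition $\sum_t\mathbb E[N_t^2]^2/t^2<\infty$ of [1], since Hölder's inequality then gives $\mathbb E\sum_t|N_t|t^{-4/3}<\infty$.

### 2.2. Review of UD-SPS

Fix integers $m>q>0$ and $s\ge0$. Let $\varphi'_t=[U_{t-1},\dots,U_{t-d-s}]^T$ and $R'_n=\frac1n\sum_{t\le n}\varphi'_t\varphi_t'^T$. Set $\alpha_{0,t}=1$, and let $\alpha_{i,t}$, $1\le i<m$, be independent uniform random signs. Define

$$Q_i(\theta)=R_n'^{-1/2}\,\frac1n\sum_{t\le n}\alpha_{i,t}\varphi'_t\,\varepsilon_t(\theta),$$

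using a pseudoinverse if $R'_n$ is singular. The $m$ numbers $\|Q_i(\theta)\|$ are strictly ordered by $\succ$, with ties broken by a uniform random permutation of the indices.

The region $\widehat\Theta_n^{\rm UD}$ consists of those $\theta$ for which $\|Q_i(\theta)\|\succ\|Q_0(\theta)\|$ for at least $q$ indices $i$. Its coverage is exactly $1-q/m$, [1, Theorem 3]. Standard SPS is the case $s=0$.

## 3. Undermodelling detection in the presence of instability

### 3.1. The effect of instability on UD-SPS

Condition (1) cannot simply be dropped from the analysis of UD-SPS.

**Proposition 1.** *Let $g_k=1$ for all $k$, $N_t=0$, and $U_t=V_t+\kappa V_{t-1}$, where $\kappa\in[0,1/2]$, $V_{-1}=0$ and $V_0,V_1,\dots$ are independent uniform random signs. For any fixed $d,s,m,q$,*

$$\liminf_{n\to\infty}\Pr\{0\in\widehat\Theta_n^{\rm UD}\}>0.$$

**Proof.** We have $Y_{t+1}^2-Y_t^2=2U_tY_t+U_t^2$ and $|Y_t-Y_{t-k}|\le2k$. Hence $\sum_{t\le n}U_{t-k}Y_t=\frac12Y_{n-k+1}^2+O(n)$ for each $k$. Since $\mathbb E[Y_n^2]=O(n)$ and $R'_n$ has a positive definite limit, $\|Q_0(0)\|$ is bounded in probability.

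By Donsker's theorem, $n^{-2}\sum_{t\le n}Y_t^2$ converges in law to a strictly positive variable, and $n^{-3/4}\max_{t\le n}|Y_t|\to0$ in probability. Also $|U_t|\ge1/2$ for $t\ge0$. So there is a constant $C$ such that, for large $n$, with probability at least $1/2$,

$$\|Q_0(0)\|\le C,\quad 0\prec R'_n\preceq CI,\quad \frac1{n^2}\sum_{t\le n}U_{t-1}^2Y_t^2\ge \frac1C,\quad \max_{t\le n}|Y_t|\le n^{3/4}.$$

Condition on such an input. By the Berry–Esseen inequality, $|n^{-1}\sum_{t\le n}\alpha_{i,t}U_{t-1}Y_t|>C^{3/2}$ with probability bounded away from zero. This event implies $\|Q_i(0)\|>C$. These events are independent for $i=1,\dots,m-1$, and the claim follows. □

### 3.2. Deterministic inputs

Changing the algorithm is not enough if the input is a fixed sequence.

**Proposition 2.** *Consider a scheme with confidence $p$ whose input is a deterministic sequence, and fix any independent symmetric noise. There is an undermodelled, exponentially bounded impulse response for which $\limsup_n\Pr\{0\in\widehat\Theta_n\}\ge p$.*

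**Proof.** Let $\tau$ be the first time with $U_\tau\ne0$, and let $\zeta_1,\zeta_2,\dots$ be independent uniform random signs. Define $g$ recursively by $\sum_{j\le k}g_jU_{\tau+k-j}=\zeta_k$. For a constant $A$ we have $|g_k|\le A(1+\sum_{j<k}|g_j|)$, so $|g_k|\le(1+A)^k$.

The output is $N_t$ for $t\le\tau$ and $N_t+\zeta_{t-\tau}$ afterwards. Averaged over $\zeta$, it is the output of a matching mechanism with $\theta^*=0$. Fatou's lemma gives $\mathbb E\limsup_n\Pr\{0\in\widehat\Theta_n\mid\zeta\}\ge p$. Finally, $g$ is undermodelled for all but at most $2^d$ sequences $\zeta$, because $\zeta_1,\dots,\zeta_d$ determine $g_1,\dots,g_d$ and $g$ determines $\zeta$. □

### 3.3. A limit for all schemes

Suppose that $g_k$ is unpredictable and about $\rho_k$ times larger than its predecessors. The predictable part of the output then has relative size $1/\rho_k$, and the sample carries information of order $\rho_k^{-2}$ against symmetry. The next theorem shows that detection fails when these amounts are summable.

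**Theorem 1** (*Impossibility of detection*). *Let $w$ be an envelope for which (2) fails. Fix any scheme with confidence $p$, any independent symmetric noise (possibly zero), and $\eta>0$. There is $g\in\mathcal G(w)$ for which*

$$\limsup_{n\to\infty}\Pr\{0\in\widehat\Theta_n\}\ge p-3\eta.$$

*In particular, the probability in (4) is at most $1-p+3\eta$.*

**Proof.** Put $\rho_t=\inf_{k\ge t}w_k^{1/k}$ and $\sigma_k=\rho_1\cdots\rho_k$. The sequence $\rho_t$ is nondecreasing, $\sum_t\rho_t^{-2}<\infty$, and $\sigma_k\le\rho_k^k\le w_k$.

Let $\tau$ be the first time with $U_\tau\ne0$. Since $Y_t=N_t$ for $t\le\tau$, the pair $(\tau,U_\tau)$ is a function of $(\omega,N)$ that does not depend on $g$. Choose $K\ge1$ that bounds the input and is so large that

$$\mathcal E=\{\tau\le K,\ |U_\tau|\ge1/K\}$$

has probability at least $1-\eta$. Then choose positive integers $T,H$ with

$$\rho_T\ge2,\qquad 10K^4\sum_{k\ge T}\rho_k^{-2}\le\eta^2,\qquad \frac{K+\log K}{H}\le\eta.$$

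We draw the system at random. Let $\ell$ be uniform on $\{1,\dots,H\}$, let $S$ be uniform on $[0,H]$, and let each $\zeta_k$ have density $b(u)=\cos^2(\pi u/2)$ on $[-1,1]$. These variables are independent of each other and of $(\omega,N)$. Set

$$g_{\ell+k}=e^{-S}\sigma_k\zeta_k,\qquad k\ge T,$$

and set the earlier coefficients to zero. Since $w$ is nondecreasing, $g\in\mathcal G(w)$ with probability 1. Denote this random sequence by $\Xi(\ell,S)$.

Condition on $(\omega,N)\in\mathcal E$ and on $(\ell,S)$. The sequence $Y-N$ vanishes before time $\tau+\ell+T$. At time $\tau+\ell+k$, $k\ge T$, it equals

$$e^{-S}U_\tau\sigma_k(\zeta_k+\mu_k),\qquad \mu_k=\frac1{U_\tau\sigma_k}\sum_{j=T}^{k-1}\sigma_j\zeta_jU_{\tau+k-j}.$$

The earlier outputs determine the earlier $\zeta_j$ recursively, and they determine the inputs in this sum. Hence they determine $\mu_k$, while $\zeta_k$ is independent of them. Moreover $\sum_{j=T}^{k-1}\sigma_j\le2\sigma_{k-1}$, so $|\mu_k|\le2K^2/\rho_k$.

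The function $\sqrt b$ is absolutely continuous on $\mathbb R$, with $\int((\sqrt b)')^2=\pi^2/4$. Therefore

$$\int\sqrt{b(u)b(u-\mu_k)}\,du\ge1-\frac{\pi^2\mu_k^2}8\ge1-\frac{5K^4}{\rho_k^2}.$$

By Lemma 3 in the Appendix, replacing every $\mu_k$ by zero changes the law of $Y_1,\dots,Y_n$ by at most $\eta$ in total variation, for every $n$. After this replacement, the symmetry of $b$ shows that $Y-N$ has the law of $\Xi(\ell+\tau,S-\log|U_\tau|)$.

Now average over $(\ell,S)$. The laws of $(\ell+\tau,S-\log|U_\tau|)$ and $(\ell,S)$ differ by at most $(K+\log K)/H\le\eta$. Accounting also for the complement of $\mathcal E$, the law of $(\omega,Y_1,\dots,Y_n)$ is within $3\eta$ of the law obtained from

$$Y=N+\Xi(\ell,S).$$

Given $(\ell,S)$, this sequence is independent of $\omega$ and has independent symmetric entries. It is thus the output of a matching mechanism with $\theta^*=0$. Consequently $\mathbb E\Pr\{0\in\widehat\Theta_n\mid g\}\ge p-3\eta$ for all $n$. Fatou's lemma yields a fixed $g\in\mathcal G(w)$ as claimed. □

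## 4. Screened SPS: an algorithm that attains the limit

### 4.1. Formal definition of Screened SPS

**The input.** Let $V_0,V_1,\dots$ be independent, with $|V_t|\le1$, known means $\bar V_t$, and variances at least $v>0$. Put $V_t=\bar V_t=0$ for $t<0$. Independently, draw one number $\kappa$ from a density on $[0,1/2]$. The input is

$$U_t=V_t+\kappa V_{t-1}. \tag{6}$$

For example, let $V_t$ be a nominal input bounded by $1-\eta$, plus $\eta$ times a random sign, and let $\kappa$ be uniform on $[0,\eta]$, where $\eta\le1/2$. Then (6) stays within $2\eta$ of the nominal input.

**The scores.** Given a real sequence $\varepsilon=\{\varepsilon_t\}$, invert the filter in (6) by setting $x_0=0$ and $x_t=\varepsilon_t-\kappa x_{t-1}$. Define $L_0=1$ and

$$D_t=\sqrt t+|x_{t-1}|,\quad a_t=\frac{x_{t-1}}{D_t},\quad y_t=\frac{x_t}{D_t},\quad J_t=1+|y_t|,\quad L_t=(J_1\cdots J_t)^{1/t}. \tag{7}$$

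Note that $\varepsilon_t/D_t=y_t+\kappa a_t$. We use the functions

$$f(u)=\operatorname{sgn}(u)\frac{\log(1+|u|)}{1+\log(1+|u|)},\qquad F(u)=\operatorname{sgn}(u)\min\Big\{\frac{\sqrt{|u|}}2,\,1\Big\},$$

$$\chi_t(u)=\min\Big\{1,\Big(\frac{|x_{t-1}|}{t^2(|u|+t^2)}-1\Big)_+\Big\}.$$

The derivative $f'(u)=(1+|u|)^{-1}(1+\log(1+|u|))^{-2}$ is positive and decreases with $|u|$. The *scores* are the following sequences, indexed by $t$:

- **(S1)** $V_{t-k}f(\varepsilon_t)$ and $\bar V_{t-k}f(\varepsilon_t)$, for each $k\ge1$;
- **(S2)** $a_tf(\varepsilon_t/D_t)$;
- **(S3)** $\chi_t(\varepsilon_t-\kappa x_{t-1})-\chi_t(\varepsilon_t+\kappa x_{t-1})$;
- **(S4)** $(a_t/L_{t-1})\,F\big(\varepsilon_t/(D_tL_{t-1})\big)$.

At time $t$, each score lies in $[-1,1]$, is continuous in $(\varepsilon_1,\dots,\varepsilon_t)$, and is odd in $\varepsilon_t$. Enumerate the scores as $z^{(1)},z^{(2)},\dots$ and put

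$$M_n(\varepsilon)=\sum_{l\ge1}\sum_{j\ge1}\sum_{\pm}2^{-l-j-1}\prod_{t\le n}\big(1\pm2^{-j}z_t^{(l)}\big). \tag{8}$$

Then $M_0=1$, and $M_n$ is continuous because the series converges uniformly. The quantity $M_t/M_{t-1}-1$ lies in $[-1/2,1/2]$ and is odd in $\varepsilon_t$.

Let $[u]_r$ denote $u$ clipped to $[-r,r]$. For $\beta\in(0,1)$, define

$$W_0=\beta,\qquad W_t=W_{t-1}+\big[W_{t-1}(M_t/M_{t-1}-1)\big]_{1-W_{t-1}}. \tag{9}$$

Thus $W_t\in(0,1]$, its increment is odd in $\varepsilon_t$, and it stays at 1 once it gets there.

**Table 1.** Pseudocode of Screened SPS.

| Step | Operation |
|---|---|
| Initialization | Choose $m,q,s,\beta$ and apply the input (6). Generate the signs and the permutation of UD-SPS. Draw independent $\xi_0,\dots,\xi_{m-1}$, uniform on $(0,1)$. |
| 1 | Given $\theta$, compute $W_n(\{\alpha_{i,t}\varepsilon_t(\theta)\})$ for $i=0,\dots,m-1$. Index $i$ *passes* if this value is smaller than $\xi_i$. |
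| 2 | Accept $\theta$ if index 0 passes and at least $q$ passing indices satisfy $\lVert Q_i(\theta)\rVert\succ\lVert Q_0(\theta)\rVert$. |

The set of accepted $\theta$ is denoted by $\widehat\Theta_n^{\rm S}$.

### 4.2. The idea behind Screened SPS

Let $X_0=0$ and $X_t=\sum_{k\le t}g_kV_{t-k}$. By linearity and time invariance,

$$Y_t=X_t+\kappa X_{t-1}+N_t, \tag{10}$$

where $X$ does not depend on $\kappa$. When $X$ is large, $Y_t/X_{t-1}$ is close to $X_t/X_{t-1}+\kappa$. A system that escapes detection for two values of $\kappa$ must therefore make the ratios $X_t/X_{t-1}$ look symmetric about two different points. This forces the ratios to be large.

The scores turn this observation into a proof. If undermodelling goes undetected, (S1) forces the output above the noise level at most times. Then (S2) forces rapid growth at most times, and (S3) prevents that growth from being undone at the remaining times. Finally, (S4) forces a growth rate incompatible with (2).

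The link between the region and the scores is deterministic.

**Lemma 1.** *If $W_n<1$, then $M_t<1/\beta$ for all $t\le n$. If $M_n\le1/\beta$, then for every score $z=z^{(l)}$ and every $\lambda\in\{2^{-1},2^{-2},\dots\}$,*

$$\Big|\sum_{t\le n}z_t\Big|\le\lambda\sum_{t\le n}z_t^2+\frac1\lambda\log\frac{2^{l+1}}{\beta\lambda}. \tag{11}$$

*In particular, for $n\ge2$ and a constant $C_l$ depending only on $l$ and $\beta$,*

$$\Big|\sum_{t\le n}z_t\Big|\le C_l\sqrt n\log n. \tag{12}$$

**Proof.** Clipping a positive increment in (9) gives $W_t=1$. Clipping a negative increment increases $W_t$. So $W_n<1$ implies, by induction, $\beta M_t\le W_t<1$ for $t\le n$.

For (11), bound a single term of (8) by $1/\beta$ and use $\log(1+u)\ge u-u^2$ for $|u|\le1/2$. Taking $\lambda$ of order $n^{-1/2}$ gives (12). □

### 4.3. Screened SPS with a matching mechanism

**Theorem 2** (*Exact confidence*). *For any data, $\widehat\Theta_n^{\rm S}\subseteq\widehat\Theta_n^{\rm UD}$. For every matching mechanism and every $n$,*

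$$\Pr\{\theta^*\in\widehat\Theta_n^{\rm S}\}=\frac1m\,\mathbb E[(B-q)_+],\qquad B\sim{\rm Binomial}(m,1-\beta). \tag{13}$$

**Proof.** The inclusion is immediate from Table 1.

Condition on $V$, $\kappa$ and $|N_1|,\dots,|N_n|$. The $m$ sequences $\{\alpha_{i,t}N_t\}$ are then i.i.d., each with independent uniform signs. The increments in (9) are odd in the current sign, so $\mathbb E[W_n]=\beta$ for each sequence. Hence the indices pass independently with probability $1-\beta$, and the number $B$ of passing indices is binomial.

Exactly $(B-q)_+$ passing indices have at least $q$ passing indices above them in the order $\succ$. By exchangeability, the probability that index 0 is one of them is (13). □

**Remark 1.** As $\beta$ goes from 0 to 1, (13) decreases continuously from $1-q/m$ to 0. Every confidence level $p\in(0,1)$ is therefore attained exactly by a suitable choice of $m,q,\beta$. The value (13) is at least $1-q/m-\beta$, so screening costs arbitrarily little coverage. By the inclusion, the consistency theorem, the detection theorem and the outer ellipsoid of [1] remain valid for $\widehat\Theta_n^{\rm S}$ under their original assumptions.

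### 4.4. Screened SPS with an undermodelled mechanism

**Theorem 3** (*Undermodelling detection*). *Let the data be generated by (3) with input (6). Assume that $g\in\mathcal G(w)$ for an envelope satisfying (2). Assume that the noise is independent of the user's random choices and satisfies (5); it need not be symmetric or independent over time. Then, with probability 1, there is $\bar n$ such that*

$$W_n(\varepsilon(\theta))=1\quad\text{for all }\theta\in\mathbb R^d\text{ and all }n\ge\bar n.$$

*In particular, $\widehat\Theta_n^{\rm S}=\emptyset$ for all $n\ge\bar n$.*

Throughout the proof we condition on the noise and treat it as a fixed sequence. We may take $\delta<1/2$, and we put $c=\delta/4$. A statement holds for *most* $t\le n$ if it has $o(n/\log n)$ exceptions. Define the closed, decreasing sets

$$\mathcal C_n=\{\theta:\ M_t(\varepsilon(\theta))\le1/\beta\text{ for all }t\le n\},\qquad \mathcal C_\infty=\bigcap_n\mathcal C_n.$$

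By Lemma 1, it suffices to show that some $\mathcal C_n$ is empty. The next lemma collects the probabilistic estimates.

**Lemma 2.** *Under the assumptions of Theorem 3, the following hold with probability 1.*

*(i) The set $\mathcal C_n$ is compact for large $n$.*

*(ii) For every $\theta\in\mathcal C_\infty$, we have $|\varepsilon_t(\theta)|>3n^{1/2-c}$ for most $t\le n$.*

*(iii) For all large $t$, $|X_t+2\kappa X_{t-1}|\ge2|X_{t-1}|/t^2$.*

**Proof.** (i) For a unit vector $u$ and $t>d$, the variable $u^T\varphi_t$ is a linear combination of $V_{t-1},\dots,V_{t-d-1}$ whose coefficient vector has norm at least $1-\kappa\ge1/2$. Thus $\mathbb E[\varphi_t\varphi_t^T\mid\kappa]\succeq(v/4)I$. Given $\kappa$, the matrices $\varphi_t\varphi_t^T$ are bounded, and they are independent along each residue class modulo $d+1$. By the strong law of large numbers and the boundedness of $\varphi_t$, there is $c_0>0$ such that, w.p.1, for large $n$,

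$$\sum_{t\le n}|u^T\varphi_t|\ge c_0n\quad\text{for all unit vectors }u.$$

On the other hand, (12) for (S1) gives $\|\sum_{t\le n}\varphi_tf(\varepsilon_t(\theta))\|=O(\sqrt n\log n)$, uniformly on $\mathcal C_n$.

Fix a large $n$ and suppose that $\mathcal C_n$ is unbounded. Take a sequence of its points tending to infinity whose directions converge to some $u$. Along it, $u^T\sum_{t\le n}\varphi_tf(\varepsilon_t(\theta))\to-\sum_{t\le n}|u^T\varphi_t|$. This contradicts the two bounds.

(ii) Put $h_j(\theta)=g_j-\theta_j$, with $\theta_j=0$ for $j>d$. Let $\mathcal A_k=\{\theta:h_j(\theta)=0\text{ for }j<k\}$. For $\theta\in\mathcal A_k$ and $t\ge k$,

$$\varepsilon_t(\theta)=h_kV_{t-k}+P_t(\theta),$$

where $P_t(\theta)$ is determined by $\kappa,V_0,\dots,V_{t-k-1}$. Let $Z_t(\theta)=(V_{t-k}-\bar V_{t-k})f(\varepsilon_t(\theta))$, and let $\bar Z_t(\theta)$ be its integral over $V_{t-k}$.

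The variables $Z_t-\bar Z_t$ are martingale differences bounded by 4. They are Lipschitz in $\theta$, with a deterministic constant independent of $t$. Take a $1/n$-net of $\mathcal A_k\cap\{\|\theta\|\le n\}$ with $O(n^{2d})$ points. At each point, Lemma 4 in the Appendix bounds the probability that $|\sum_{t=k}^n(Z_t-\bar Z_t)|>\sqrt n\log n$ by $2e^{-(\log n)^2/32}$. The Borel–Cantelli lemma gives, w.p.1,

$$\sum_{t=k}^n\big(Z_t(\theta)-\bar Z_t(\theta)\big)=O(\sqrt n\log n)\quad\text{for all }k\text{ and all }\theta\in\mathcal A_k. \tag{14}$$

Now let $\theta\in\mathcal C_\infty$. Since the system is undermodelled, there is a first $k$ with $h_k\ne0$. With $V',V''$ independent copies of $V_{t-k}$ and $P_t$ held fixed,

$$\bar Z_t=\tfrac12\,\mathbb E\big[(V'-V'')\big(f(h_kV'+P_t)-f(h_kV''+P_t)\big)\big].$$

Since $|P_t|\le|\varepsilon_t|+|h_k|$, the mean value theorem gives

$$\operatorname{sgn}(h_k)\bar Z_t\ge v|h_k|\,f'(|\varepsilon_t|+2|h_k|).$$

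The sequence $Z_t$ is a difference of two scores (S1). So (12) and (14) imply

$$\sum_{t\le n}f'(|\varepsilon_t|+2|h_k|)=O(\sqrt n\log n).$$

Each $t$ with $|\varepsilon_t|\le3n^{1/2-c}$ contributes at least a constant times $n^{c-1/2}(\log n)^{-2}$. There are therefore only $O(n^{1-c}\log^3n)$ such $t$.

(iii) Given $V$, the values of $\kappa$ that violate the inequality at time $t$ have Lebesgue measure at most $2/t^2$. The claim follows from the Borel–Cantelli lemma, since $\kappa$ has a density and is independent of $V$. □

**Proof of Theorem 3.** By Lemma 2(i), it suffices to prove that $\mathcal C_\infty=\emptyset$ w.p.1. This event is measurable, by continuity of $M_t$ and exhaustion of $\mathbb R^d$ by compact balls. Suppose that its complement has positive probability.

*Step 1: two experiments.* By Fubini's theorem, there are one realization of $V$ and two values $\kappa>\kappa'$ such that, for both values, the conclusions of Lemma 2 hold and $\mathcal C_\infty$ is nonempty. Choose points $\theta$ and $\theta'$ in the respective sets, and put $\Delta=\kappa-\kappa'$. The rest of the proof is deterministic, and constants may depend on these choices.

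The sequence $X$ in (10) is common to both experiments. Let $D^\circ_t,a^\circ_t,y^\circ_t,J^\circ_t,L^\circ_t$ be the quantities (7) computed with $X$ in place of $x$.

In the first experiment, $e_t=x_t-X_t$ satisfies $e_0=0$ and $e_t+\kappa e_{t-1}=N_t-\varphi_t^T\theta$. Since $\kappa\le1/2$, condition (5) gives

$$\sum_{t\le n}|e_t|=O(n^{3/2-\delta}),\qquad\text{and hence}\qquad |e_t|+|e_{t-1}|\le t^2\ \text{ for large }t. \tag{15}$$

The same holds in the second experiment.

*Step 2: growth at most times.* View (S2) as a function of $(x_{t-1},\varepsilon_t)$. Because $|f|$, $f'$ and $|uf'(u)|$ are at most 1, it is Lipschitz in each variable with constant $2/\sqrt t$. It therefore differs from $a_t^\circ f(y_t^\circ+\kappa a_t^\circ)$ by $O((|e_t|+|e_{t-1}|)/\sqrt t)$. By (15), these errors sum to $O(n^{1-\delta})$.

Apply (12) in both experiments and subtract. Since $|y_t^\circ+\nu a_t^\circ|\le J_t^\circ$ for $\nu\in[\kappa',\kappa]$, the mean value theorem gives

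$$\Delta\sum_{t\le n}(a_t^\circ)^2f'(J_t^\circ)=O(n^{1-\delta}).$$

If $|X_{t-1}|\ge n^{1/2-c}$ and $t\le n$, then $|a_t^\circ|\ge n^{-c}/2$. If also $|y_t^\circ|\le n^c$, the corresponding summand is at least a constant times $n^{-3c}(\log n)^{-2}$. As $\delta=4c$, this happens only $O(n^{1-c}\log^2n)$ times. So for most $t\le n$,

$$|X_{t-1}|\ge n^{1/2-c}\quad\Longrightarrow\quad|X_t|>n^cD_t^\circ. \tag{16}$$

By (5), $|N_t|\le n^{1/2-c}$ for most $t\le n$. Lemma 2(ii), equation (10) and the boundedness of $\varphi_t^T\theta$ then give $\max\{|X_{t-1}|,|X_t|\}\ge n^{1/2-c}$ for most $t\le n$. By (16), $|X_t|\ge n^{1/2-c}$ for most $t\le n$. Shifting the index and applying (16) again, we obtain

$$|y_t^\circ|>n^c\quad\text{for most }t\le n. \tag{17}$$

In particular, $L_n^\circ\ge n^{c/2}$ for large $n$.

*Step 3: the growth cannot be undone.* Score (S3) equals $\chi_t(x_t)-\chi_t(x_t+2\kappa x_{t-1})$. If its second term is nonzero, then

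$$|x_t+2\kappa x_{t-1}|+t^2<|x_{t-1}|/t^2.$$

This forces $|x_{t-1}|>t^4$. For large $t$, (15) then gives $|x_{t-1}|\le2|X_{t-1}|$ and $|X_t+2\kappa X_{t-1}|<2|X_{t-1}|/t^2$. By Lemma 2(iii), this occurs only finitely often.

Thus (S3) eventually equals $\chi_t(x_t)\ge0$. Its product $\prod_{t\le n}(1+z_t/2)$ is bounded, because $\theta\in\mathcal C_\infty$. Hence $\chi_t(x_t)<1$ for large $t$, that is, $|x_{t-1}|<2t^2(|x_t|+t^2)$. By (15),

$$|X_{t-1}|\le5t^4(1+|X_t|)\quad\text{for large }t.$$

Since $J_t^\circ=(D_t^\circ+|X_t|)/D_t^\circ$, it follows that

$$J_t^\circ\le7t^4\frac{D_{t+1}^\circ}{D_t^\circ}\ \text{ for all large }t,\qquad J_t^\circ\le2\frac{D_{t+1}^\circ}{D_t^\circ}\ \text{ whenever }|y_t^\circ|\ge1.$$

By (17), the first bound is needed for only $o(n/\log n)$ indices $t\le n$. Multiplying gives $(L_n^\circ)^n\le2^ne^{o(n)}D_{n+1}^\circ$. Also $|X_n|\le nw_n$, so $D_{n+1}^\circ\le3nw_n$. Together with $L_n^\circ\ge n^{c/2}$, these estimates show that, for all large $n$,

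$$|X_n|\ge e^n,\qquad n^{c/2}\le L_n^\circ\le4w_n^{1/n}. \tag{18}$$

*Step 4: the critical rate.* Put $\gamma_t=t^2e^{-t}$. By (15) and (18), in either experiment,

$$D_t/D_t^\circ=1+O(\gamma_t),\qquad a_t=a_t^\circ+O(\gamma_t),\qquad J_t/J_t^\circ=1+O(\gamma_t).$$

Hence $L_t/L_t^\circ=1+O(1/t)$. In the first experiment, the argument of $F$ in (S4) is therefore

$$\big(1+O(1/t)\big)\frac{y_t^\circ+\kappa a_t^\circ}{L_{t-1}^\circ}+O(\gamma_t).$$

We have $|F(u)-F(u')|\le|u-u'|^{1/2}$, and $|F(\rho u)-F(u)|\le|\log\rho|/2$ for $\rho>0$. So (S4) differs from

$$z_t^\circ(\kappa)=\frac{a_t^\circ}{L_{t-1}^\circ}\,F\Big(\frac{y_t^\circ+\kappa a_t^\circ}{L_{t-1}^\circ}\Big)$$

by $O\big(1/(tL_{t-1}^\circ)+\sqrt{\gamma_t}\big)$, which is summable by (18). The same holds for $\kappa'$.

Define

$$u_t=(L_t^\circ)^{-2},\qquad r_t=(L_{t-1}^\circ/J_t^\circ)^{1/2}.$$

The function $F$ is absolutely continuous, and $F'(u)\ge\frac14(|u|^{-1/2}-\frac12)_+$ almost everywhere. Also $(a_t^\circ)^2\ge1/2$ for large $t$. For such $t$,

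$$z_t^\circ(\kappa)-z_t^\circ(\kappa')=(a_t^\circ)^2u_{t-1}\int_{\kappa'}^{\kappa}F'\Big(\frac{y_t^\circ+\nu a_t^\circ}{L_{t-1}^\circ}\Big)d\nu\ \ge\ \frac\Delta8\,u_{t-1}\Big(r_t-\frac12\Big).$$

In both experiments, the square of (S4) is at most $2u_{t-1}$ for large $t$. Applying (11) to both, with a fixed dyadic $\lambda\le\Delta/256$, gives

$$\frac\Delta8\sum_{t\le n}u_{t-1}\Big(r_t-\frac12\Big)\le4\lambda\sum_{t\le n}u_{t-1}+O(1).$$

Consequently,

$$\sum_{t\le n}u_{t-1}r_t\le\frac58\sum_{t\le n}u_{t-1}+O(1). \tag{19}$$

A bound in the opposite direction follows from the definition of $L_t^\circ$, which gives $u_t=u_{t-1}r_t^{4/t}$. For $t\ge4$, concavity of $r\mapsto r^{4/t}$ yields

$$t(u_t-u_{t-1})\le4u_{t-1}(r_t-1). \tag{20}$$

Equivalently, $tu_t-(t-1)u_{t-1}\le u_{t-1}(4r_t-3)$. Summing and using $nu_n\ge0$, we get

$$\sum_{t\le n}u_{t-1}r_t\ge\frac34\sum_{t\le n}u_{t-1}-O(1). \tag{21}$$

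Inequalities (19) and (21) force $\sum_tu_t<\infty$, and then $\sum_tu_{t-1}r_t<\infty$. By (20), $\sum_tt(u_t-u_{t-1})_+<\infty$. Since

$$\sup_{k\ge t}u_k\le u_t+\sum_{k>t}(u_k-u_{k-1})_+,$$

we conclude that $\sum_t\sup_{k\ge t}u_k<\infty$. But (18) gives $u_k\ge w_k^{-2/k}/16$ for large $k$. This contradicts (2). □

Theorems 1–3 and Remark 1 combine into the announced characterization.

**Corollary 1.** *Fix $d\ge1$, $p\in(0,1)$, an envelope $w$, and any independent symmetric noise satisfying (5). A scheme with confidence $p$ that detects the mechanism (3) for every $g\in\mathcal G(w)$ exists if and only if (2) holds. One scheme, with coverage exactly $p$, works for all such noises and all envelopes satisfying (2).*

**Remark 2** (*On the noise condition*). The exponent in (5) cannot be taken above $3/2$. Let the $N_t$ be independent centred Gaussian variables with variances $t^{1+\gamma}$, $\gamma>0$, so that $\sum_{t\le n}|N_t|=O(n^{3/2+\gamma})$ w.p.1. Compare $g=0$ with the system whose only nonzero coefficient is $g_{d+1}$. For an input bounded by $K$, the Kullback–Leibler divergence between the two data laws is at most $\frac12g_{d+1}^2K^2\sum_tt^{-1-\gamma}$. By Pinsker's inequality, no scheme with confidence $p$ and this input bound detects the second system when $g_{d+1}$ is small enough.

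## 5. Computational aspects and use of Screened SPS

Although (8) is an infinite sum, membership in $\widehat\Theta_n^{\rm S}$ can be decided by a finite computation. Up to time $n$, at most $2n+3$ scores are nonzero. For each, write $\prod_{t\le n}(1+\lambda z_t)=\sum_ic_i\lambda^i$. Then

$$\sum_{j\ge1}\sum_\pm2^{-j-1}\prod_{t\le n}(1\pm2^{-j}z_t)=\sum_{i\text{ even}}\frac{c_i}{2^{i+1}-1}.$$

Updating the coefficients recursively, screening one $\theta$ takes $O(mn^3)$ arithmetic operations and elementary function evaluations. We do not provide an efficient procedure for certifying that the whole region is empty.

The screen also supports the sequential order selection envisaged in [1]. Start from $d=1$, and increase $d$ whenever $W_n(\varepsilon(\theta))=1$ for all $\theta$. Under the assumptions of Theorem 3, every insufficient order is abandoned in finite time w.p.1. For a matching order, the events $\{W_n(\varepsilon(\theta^*))=1\}$ increase with $n$ and have probability at most $\mathbb E[W_n]=\beta$. Thus, for an FIR system with independent symmetric noise satisfying (5), the procedure settles on the smallest matching order with probability at least $1-\beta$.

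## 6. Examples

The table evaluates (2) for some envelopes, using Stirling's formula in the last two rows.

| Envelope $w_k$ | Order of $\sup_{k\ge t}w_k^{-2/k}$ | Can all of $\mathcal G(w)$ be detected? |
|---|---|---|
| $A\rho^k$, with $A,\rho\ge1$ | constant | Yes |
| $(k!)^\gamma$, with $\gamma>0$ | $t^{-2\gamma}$ | If and only if $\gamma\le1/2$ |
| $\sqrt{k!}\,(\log(k+2))^{\gamma k}$, with $\gamma\ge0$ | $t^{-1}(\log t)^{-2\gamma}$ | If and only if $\gamma\le1/2$ |

The first row covers every strictly proper finite-dimensional system, whatever its order and poles. In particular, Screened SPS detects the integrator of Proposition 1 when $\kappa$ is drawn at random. It also detects stable systems whose unmodelled part is uncorrelated with the $s$ extra regressors of UD-SPS.

## 7. Conclusions and future work

For linear systems at rest, with a suitably randomized input and output noise satisfying (5), the detectability condition of UD-SPS can be removed without losing exact coverage. Its polynomial restriction on the output can be replaced by condition (2) on the impulse response, which permits growth as fast as $\sqrt{k!}$. No scheme with bounded input and distribution-free coverage can handle an envelope that violates (2).

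Three questions remain open. The proof uses the random filter in (6), and we do not know whether an i.i.d. input with a density reaches the same limit. Unknown initial conditions and disturbances that excite the unstable dynamics are not covered. Finally, the detection result is asymptotic, and useful bounds on the detection time would require a quantitative description of the mismatch.

## Appendix. Useful results

**Lemma 3** (*Hellinger bound*). *Let $P,Q$ be laws on $\mathbb R^n$ with successive conditional densities $p_k,q_k$. Suppose that $\int\sqrt{p_kq_k}\ge1-\epsilon_k$, with deterministic $\epsilon_k\ge0$, for every history that has positive density under both. Then their total variation distance is at most $(2\sum_k\epsilon_k)^{1/2}$.*

**Proof.** Integrating the coordinates from last to first shows that the affinity $A=\int\sqrt{dP\,dQ}$ is at least $\prod_k(1-\epsilon_k)_+\ge1-\sum_k\epsilon_k$. By the Cauchy–Schwarz inequality, the total variation distance is at most $\sqrt{1-A^2}\le\sqrt{2(1-A)}$. □

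**Lemma 4** (*Azuma–Hoeffding*, [18]). *If $Z_1,\dots,Z_n$ are martingale differences with $|Z_t|\le b$, then $\Pr\{|\sum_tZ_t|\ge u\}\le2\exp(-u^2/(2nb^2))$ for all $u>0$.*
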